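\documentclass[12pt,a4paper]{amsart}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{mathtools,amssymb}
\usepackage{booktabs}
\usepackage{float}
\usepackage[margin=2.9cm]{geometry}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\cvar}{\operatorname{CVaR}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\operatorname{Regret}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Vlow}{\widehat V^{\downarrow}}
\newcommand{\Vup}{\widehat V^{\uparrow}}
\newcommand{\vlow}{v^{\downarrow}}
\newcommand{\vup}{v^{\uparrow}}
\newcommand{\rhop}{\widehat\rho}
\newcommand{\bhat}{\widehat b}
\newcommand{\Ph}{\widehat P}
\newcommand{\sd}{\widehat\sigma}
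\newcommand{\BON}{\operatorname{BON}}
\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathrm e}

\title[A short proof of CVaR-UCBVI regret]{A Short Proof of
Near-Minimax Regret for CVaR-UCBVI}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Building on the regret decomposition of \citet{wang2023},
\citet{chen2026} showed that Bernstein CVaR-UCBVI has regret
$\widetilde O(\sqrt{SAK/\tau}+(SAHK^{1/4}+S^2AH)/\tau)$ for all normalized
return laws. We give a short, self-contained proof that does not use this
decomposition. One confidence inequality and one linear recursion estimate
the expected shortfall up to a factor $1-\gamma$. Such a factor costs only
$\gamma$ in CVaR, whatever the value of $\tau$, and choosing $\gamma$
finishes the proof. For the same algorithm and the same confidence level, we
obtain $8L\sqrt{SAK/\tau}+400S^2AHL^2/\tau$, where $L$ is the usual
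logarithmic factor. This implies Chen's theorem with its constants and
removes the $K^{1/4}$ term.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:introduction}

The conditional value-at-risk (CVaR) at level $\tau$ is the mean of the worst
$\tau$-fraction of outcomes. \citet{wang2023} proposed CVaR-UCBVI for
maximizing it in an unknown tabular Markov decision process (MDP) with $S$
states, $A$ actions and horizon $H$. They proved a regret lower bound of
order $\sqrt{SAK/\tau}$ over $K$ episodes, and matched it up to logarithms
when returns have densities bounded below. \citet[Theorem~4.2]{chen2026}
dispensed with the densities: with probability at least $1-\delta$,
\begin{equation}
  \Reg_\tau(K)\le
  25L\sqrt{\frac{SAK}{\tau}}
  +\frac{300}{\tau}SAHK^{1/4}L^2
  +\frac{400}{\tau}S^2AHL^3,
  \label{eq:chen}
\end{equation}
where $L=1\vee\log(HSAK/\delta)$.

Chen's own step is brief, but it rests on the Bernstein analysis in
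Appendix~G of \citet{wang2023}. In full, the argument begins with a joint
induction placing the optimal value between two estimates, and then makes two
passes over the episodes. The first bounds the total estimation error at the
crude rate $\sqrt{SAHK}$. The second converts empirical variances into true
ones, applies Cauchy--Schwarz across episodes, and uses martingale
concentration to pass from realized variances to the variance of the
shortfall. Chen bounds the latter by $\tau$ plus the estimation error, which
the first pass controls.

\subsection*{Contribution}
We prove a stronger form of \eqref{eq:chen} in one pass
(Theorem~\ref{thm:main}). Two observations make this possible.

First, a \emph{relative} error in the shortfall is cheap. If a return
$X\in[0,1]$ has expected shortfall $V=\E(b-X)^+$ below a budget $b\in[0,1]$,
then for every $\gamma\in[0,1]$,
\begin{equation}
  \cvar_\tau(X)\ge\max\Bigl\{0,\,b-\frac V\tau\Bigr\}
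  \ge(1-\gamma)\Bigl(b-\frac V\tau\Bigr)
  \ge b-\frac{(1-\gamma)V}{\tau}-\gamma .
  \label{eq:relative}
\end{equation}
The loss $\gamma$ is not divided by $\tau$. We can therefore linearize every
square root as soon as it appears and absorb all variance terms into
$\gamma V$ within the episode. Only reciprocal visit counts remain to be
summed. The crude first pass, the cumulative variance bound, the
concentration of realized variances and the Cauchy--Schwarz step all
disappear.

Second, the empirical Bernstein inequality has a monotone form
(Lemma~\ref{lem:confidence}) with exactly the constants of the bonus. It
gives the pessimism we need by a one-sided induction, and it is our only
concentration bound for the transitions. We import no result on reinforcement
learning; the only tail bounds quoted are the inequalities of Markov and
Ville.

\begin{table}[H]
  \caption{Regret bounds for Bernstein CVaR-UCBVI valid for all normalized
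  return laws, up to constants and logarithms.}
  \centering
  \begin{tabular}{@{}lll@{}}
    \toprule
    Result & Leading term & Remaining terms\\
    \midrule
    \citet[Theorem~5.3]{wang2023}
      & $\sqrt{SAK}/\tau$ & $(SAHK^{1/4}+S^2AH)/\tau$\\
    \citet[Theorem~4.2]{chen2026}
      & $\sqrt{SAK/\tau}$ & $(SAHK^{1/4}+S^2AH)/\tau$\\
    Theorem~\ref{thm:main}
      & $\sqrt{SAK/\tau}$ & $S^2AH/\tau$\\
    \bottomrule
  \end{tabular}
\end{table}

\subsection{Related work}

The closest work is \citet{chen2026}, from which we take two ideas: comparing
the selected budget with the budget $0$, and bounding the variance of the
shortfall by its mean. Inequality~\eqref{eq:relative} takes the place of the
self-bounding lemma built from them there. The algorithm is due to
\citet{wang2023}, and its state augmentation to \citet{bauerle2011}.

Several devices come from risk-neutral learning. \citet{azar2017} use the
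optimal value as a fixed reference, absorb errors into a factor $1+O(1/H)$
per stage, and apply the law of total variance. \citet{zhang2021} prove
optimism by monotonicity, with a bonus designed for that purpose.
\citet{lee2025} simplify the analysis of a different algorithm by using
linearized Bernstein bounds and approximate optimism; \citet{zamir2026} also
work without exact optimism. Deriving empirical Bernstein bounds from a
product martingale is the betting method of \citet{waudby2024} and
\citet{orabona2024}, which Lemma~\ref{lem:confidence} adapts.

\section{Problem setting and algorithm}
\label{sec:setup}

\subsection{Model and objective}

The model is that of \citet{chen2026}. Each episode starts at a fixed state
$s_1\in\cS$ and lasts $H$ stages. Taking action $a$ in state $s$ produces a
reward $r\ge0$ from a known law $R(s,a)$ and, independently, a next state
from an unknown law $P^*(\cdot\mid s,a)$. Under every history-dependent
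policy $\pi$, the return $X^\pi=\sum_{h}r_h$ lies in $[0,1]$ almost surely.
For such returns \citep{rockafellar2000},
\[
  \cvar_\tau(X)=\max_{b\in[0,1]}\bigl\{b-\tau^{-1}\E(b-X)^+\bigr\}\in[0,1].
\]
If $\pi_k$ is the policy of episode $k$, the regret is
\[
  \Reg_\tau(K)=\sum_{k=1}^K\bigl[\cvar_\tau^*-\cvar_\tau(X^{\pi_k})\bigr],
  \qquad
  \cvar_\tau^*=\sup_\pi\cvar_\tau(X^\pi).
\]

An augmented policy $\rho$ carries a budget, which starts at $b_1\in[0,1]$
and follows $b_{h+1}=b_h-r_h$, and it plays $a_h=\rho_h(s_h,b_h)$. Budgets
thus range over $(-\infty,1]$. The expected shortfall of $\rho$ from stage
$h$ is
\[
  V_h^\rho(s,b)=\E_\rho[b_{H+1}^+\mid s_h=s,\ b_h=b].
\]
Define the optimal shortfall by $V_{H+1}^*(s,b)=b^+$ and
\[
  V_h^*(s,b)=\min_a\
  \E_{s'\sim P^*(\cdot\mid s,a),\,r\sim R(s,a)}V_{h+1}^*(s',b-r).
\]
By backward induction, $0\le V_h^*\le V_h^\rho\le1$, and $V_h^*(s,\cdot)$ is
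nondecreasing, $1$-Lipschitz and zero on $(-\infty,0]$. Under any
history-dependent policy $\pi$, the process $V_h^*(s_h,b_h)$ is a
submartingale ending at $(b_1-X^\pi)^+$. Hence
\begin{equation}
  \cvar_\tau^*\le\max_{b\in[0,1]}\{b-\tau^{-1}V_1^*(s_1,b)\}.
  \label{eq:benchmark}
\end{equation}

\subsection{Bernstein CVaR-UCBVI}

Write $\cF_k$ for the history preceding episode $k$. Let $N_k(s,a,s')$ count
the transitions from $(s,a)$ to $s'$ in that history, and put
$N_k(s,a)=1\vee\sum_{s'}N_k(s,a,s')$. When $k,s,a$ are understood, we
abbreviate
\[
  N=N_k(s,a),\quad
  P=P^*(\cdot\mid s,a),\quad
  \Ph=\frac{N_k(s,a,\cdot)}{N},\quad
  \eps=\frac{\log(HSAK/\delta)}{N}.
\]
For $u\in\mathbb R^{\cS}$, write $Pu$ and $\Ph u$ for the corresponding
averages, and let $\sd(u)=(\Ph(u-\Ph u)^2)^{1/2}$. At an unvisited pair,
$\Ph=0$. When $h$ and $b$ are also understood, a lower-case letter denotes a
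next-stage value averaged over $r\sim R(s,a)$:
\[
  v^*=\E_rV_{h+1}^*(\cdot,b-r),\quad
  \vlow=\E_r\Vlow_{h+1,k}(\cdot,b-r),\quad
  \vup=\E_r\Vup_{h+1,k}(\cdot,b-r).
\]

Algorithm~2 of \citet{wang2023} starts from
$\Vlow_{H+1,k}(s,b)=\Vup_{H+1,k}(s,b)=b^+$ and works backward with the bonus
\begin{equation}
  \BON=\sqrt{2\eps}\,\sd(\vlow)
  +\sqrt{2\eps\,\Ph\,\E_r\bigl[(\Vup_{h+1,k}-\Vlow_{h+1,k})^2(\cdot,b-r)\bigr]}
  +\eps .
  \label{eq:bonus}
\end{equation}
The action $\rhop_{h,k}(s,b)$ minimizes $\Ph\vlow-\BON$, and at this action
\[
  \Vlow_{h,k}(s,b)=\max\{\Ph\vlow-\BON,0\},\qquad
  \Vup_{h,k}(s,b)=\min\{\Ph\vup+\BON,1\}.
\]
Both estimates stay in $[0,1]$. The policy $\pi_k$ runs $\rhop_k$ from the
budget
\begin{equation}
  \bhat_k\in\arg\max_{b\in[0,1]}\{b-\tau^{-1}\Vlow_{1,k}(s_1,b)\}.
  \label{eq:budget}
\end{equation}
As in \citet{chen2026}, ties are broken measurably, and an $\cF_k$-measurable
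maximizer in \eqref{eq:budget} is taken as given.

\section{A monotone confidence bound}
\label{sec:confidence}

Regret never exceeds $K$, so in proving Theorem~\ref{thm:main} we may assume
\begin{equation}
  K>400S^2AHL^2/\tau .
  \label{eq:large}
\end{equation}
This is in force in the lemmas and the proposition below. It gives
$L=\log(HSAK/\delta)>5$ and, since $N\le HK$, also $\eps=L/N\ge\e^{-L}$.

The point of the next lemma is that the vector $u$ may depend on the data.

\begin{lemma}[Monotone empirical Bernstein bound]
\label{lem:confidence}
Fix $(s,a)$ and $f\in[0,1]^{\cS}$. With probability at least
$1-6L^2\e^{-L}$, for all $k\le K$, all $c\ge\e^{-L}$ and all
$u\in[0,1]^{\cS}$ with $u\le f+c$,
\begin{equation}
  \Ph u-\sqrt{2\eps}\,\sd(u)-\eps\le Pf+c .
  \label{eq:confidence}
\end{equation}
\end{lemma}

\begin{proof}
Put $\mu=Pf$ and $\lambda_0=1/(\mu+\e^{-L})\le\e^L$. For
$0\le\lambda\le\lambda_0$, let
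\[
  M_k(\lambda)=\prod_{s'}\bigl(1+\lambda(f(s')-\mu)\bigr)^{N_k(s,a,s')}.
\]
Each visit to $(s,a)$ contributes a positive factor of conditional mean one,
so $M_k(\lambda)$ is a positive martingale starting at $1$. By Ville's
inequality, it ever exceeds $\e^{L-1}$ with probability at most $\e^{1-L}$.
Thus, outside an event of probability at most
$\lceil2L^2\rceil\e^{1-L}\le6L^2\e^{-L}$, we have
$\log M_k(\lambda_j)\le L-1$ for all $k$ and all
$\lambda_j=\lambda_0\e^{-j/L}$ with $1\le j\le\lceil2L^2\rceil$. Every
$\lambda\in[\e^{-L},\lambda_0]$ satisfies $1-1/L\le\lambda_j/\lambda\le1$ for
one of these $j$. As $\log M_k$ is concave and vanishes at $0$, it follows
that
\begin{equation}
  \log M_k(\lambda)\le\frac{\lambda}{\lambda_j}\log M_k(\lambda_j)\le L
  \qquad(\e^{-L}\le\lambda\le\lambda_0).
  \label{eq:wealth}
\end{equation}

Suppose that \eqref{eq:confidence} fails. Then $(s,a)$ has been visited, and
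$d=\Ph u-\mu-c$ exceeds
$\eps+\sqrt{2\eps}\,\sd(u)=\inf_{t>0}\{\eps+\eps/t+t\sd(u)^2/2\}$.
Writing $t=\theta/(1-\theta)$, we find $\theta\in(0,1)$ with
\begin{equation}
  \theta d-\frac{\theta^2\sd(u)^2}{2(1-\theta)}>\eps .
  \label{eq:theta}
\end{equation}
Take $\lambda=\theta/(1-\theta d)$. Since $0<d\le1-\mu-\e^{-L}$, we have
$\e^{-L}\le\eps<\theta<\lambda<\lambda_0$. The vector $y=u-\Ph u$ satisfies
$|y|\le1$ and $f-\mu\ge y+d$. Therefore
\[
  \log\bigl(1+\lambda(f-\mu)\bigr)
  \ge\log\frac{1+\theta y}{1-\theta d}
  \ge\theta d+\theta y-\frac{\theta^2y^2}{2(1-\theta)},
\]
by the power series of the logarithm. Averaging under $\Ph$ and using
\eqref{eq:theta} gives $\log M_k(\lambda)>N\eps=L$, contrary to
\eqref{eq:wealth}.
\end{proof}

We apply the lemma on a grid of budgets, which is used only in the analysis.
Set
\[
  m=\lfloor K/(25L^2)\rfloor,\qquad \eta=1/m,\qquad \zeta=H\eta .
\]
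By \eqref{eq:large}, $m\ge S$, $\eta\ge\e^{-L}$ and $K\zeta\le50HL^2$. The
\emph{test vectors} of a pair $(s,a)$ are the vectors $v^*$ with $h\le H$ and
$b\in\{0,\eta,\ldots,1-\eta\}$, the $S$ indicators of single states, and the
complements $1-f$ of all these. They are deterministic, and there are at most
$4Hm$ of them. Let $\cE$ be the event that the conclusion of
Lemma~\ref{lem:confidence} holds for every pair and each of its test vectors.
Then
\begin{equation}
  \Pr(\cE^c)\le24HSAmL^2\e^{-L}=24mL^2\delta/K\le\tfrac{24}{25}\delta .
  \label{eq:event}
\end{equation}
For any $(h,s,b,a)$, rounding $b^+$ down to the grid gives a test vector $g$
with
\begin{equation}
  g\le v^*\le g+\eta .
  \label{eq:bracket}
\end{equation}

\begin{lemma}[Approximate pessimism]
\label{lem:pessimism}
On $\cE$, for all $k,h,s,b,a$, and with $g$ as in \eqref{eq:bracket},
\[
  \Vlow_{h,k}(s,b)\le V_h^*(s,b)+(H+1-h)\eta
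  \qquad\text{and}\qquad
  \vlow\le g+\zeta .
\]
\end{lemma}

\begin{proof}
The first inequality holds at stage $H+1$. If it holds at stage $h+1$, then
$\vlow\le g+c$ with $c=(H+1-h)\eta\in[\e^{-L},\zeta]$, which gives the second
inequality. By \eqref{eq:bonus} and \eqref{eq:confidence},
$\Ph\vlow-\BON\le Pg+c\le Pv^*+c$. Minimizing over $a$ and taking positive
parts gives the first inequality at stage $h$.
\end{proof}

Put $\alpha=1/(8H)$. On $\cE$, every visited pair also satisfies
\begin{align}
  |(\Ph-P)f|&\le\sqrt{2\eps}\,\sd(f)+2\eps
    &&\text{for each test vector }f,
  \label{eq:sharp}\\
  |(\Ph-P)u|&\le\alpha\Ph u+S\eps/\alpha
    &&\text{for each }u\in[0,1]^{\cS}.
  \label{eq:crude}
\end{align}
The first is \eqref{eq:confidence} with $u=f$ and $c=\eps$, applied to $f$
and to $1-f$. For indicators, it gives
$|\Ph(s')-P(s')|\le(2\eps\Ph(s'))^{1/2}+2\eps\le\alpha\Ph(s')+\eps/\alpha$.
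Summing against $u$ gives the second.

\section{Regret analysis}
\label{sec:regret}

For a parameter $\gamma\in(0,1]$, define
\[
  C=\Bigl(\frac4\gamma+64SH\Bigr)L,
  \qquad
  Z_k=\sum_{h=1}^H\min\Bigl\{1,\frac{C}{N_k(s_{h,k},a_{h,k})}\Bigr\},
\]
where $(s_{h,k},a_{h,k})$ is the pair visited at stage $h$ of episode $k$.

\begin{proposition}[Relative error of the shortfall]
\label{prop:relative}
On $\cE$, for every episode $k$,
\[
  (1-\gamma)V_1^{\rhop_k}(s_1,\bhat_k)
  \le\Vlow_{1,k}(s_1,\bhat_k)+\zeta+2\E[Z_k\mid\cF_k].
\]
\end{proposition}

\begin{proof}
Hold the history $\cF_k$ fixed, so that expectations refer to episode $k$
alone. Write $V_h=V_h^{\rhop_k}$, and measure both estimates against it:
\[
  \Delta_h=\max\bigl\{|\Vlow_{h,k}-V_h|,\ |\Vup_{h,k}-V_h|\bigr\}\in[0,1].
\]
Fix $(h,s,b)$, take $a=\rhop_{h,k}(s,b)$, and put
\[
  v=\E_rV_{h+1}(\cdot,b-r),\qquad
  w=\E_r\Delta_{h+1}(\cdot,b-r),\qquad
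  \nu_h(s,b)=P(v-Pv)^2 .
\]
With $\kappa=(1+3\alpha)/(1-\alpha)$, we claim that
\begin{equation}
  \Delta_h(s,b)+\zeta
  \le\kappa\Bigl(Pw+\zeta+\frac\gamma2\nu_h(s,b)+\min\{1,C/N\}\Bigr).
  \label{eq:recursion}
\end{equation}

This is clear if $N\le C$, so let $N>C$; in particular, $(s,a)$ has been
visited. Take $g$ from \eqref{eq:bracket} and set $x=\Ph w+\zeta$. We have
$|\vlow-v|\le w$ and $|\vup-v|\le w$. Since $g\le v^*\le v$,
Lemma~\ref{lem:pessimism} also gives $0\le v-g\le w+\zeta$. These differences
have entries in $[-1,1]$, so the triangle inequality for $\sd$ bounds both
$\sd(\vlow)$ and $\sd(g)$ by $\sd(v)+\sqrt x$. Moreover,
$(\Vup_{h+1,k}-\Vlow_{h+1,k})^2\le4\Delta_{h+1}$. Hence
\begin{align*}
  \BON&\le\sqrt{2\eps}\,\bigl(\sd(v)+3\sqrt x\bigr)+\eps,\\
  |(\Ph-P)v|&\le\sqrt{2\eps}\,\bigl(\sd(v)+\sqrt x\bigr)+2\eps
  +\alpha x+S\eps/\alpha,
\end{align*}
where the second line uses \eqref{eq:sharp} for $g$ and \eqref{eq:crude} for
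$v-g$. Clipping cannot move an estimate away from $V_h(s,b)=Pv\in[0,1]$, so
\begin{align}
  \Delta_h(s,b)+\zeta
  &\le x+\BON+|(\Ph-P)v|\notag\\
  &\le(1+3\alpha)x+\frac\gamma2\sd(v)^2
  +\Bigl(\frac4\gamma+\frac{6S}\alpha\Bigr)\eps .
  \label{eq:linear}
\end{align}
Here we used $3\eps\le\eps/\alpha$ and the arithmetic--geometric mean bounds
\[
  2\sqrt{2\eps}\,\sd(v)\le\frac\gamma2\sd(v)^2+\frac{4\eps}\gamma,
  \qquad
  4\sqrt{2\eps x}\le2\alpha x+\frac{4\eps}\alpha .
\]
Now $\sd(v)^2\le\Ph(v-Pv)^2$, so \eqref{eq:crude}, applied to $w$ and to
$(v-Pv)^2$, gives
\[
  (1-\alpha)x\le Pw+\zeta+S\eps/\alpha,
  \qquad
  (1-\alpha)\sd(v)^2\le\nu_h(s,b)+S\eps/\alpha .
\]
Substituting in \eqref{eq:linear} proves \eqref{eq:recursion}, because
$(4/\gamma+8S/\alpha)\eps=C/N$.

We have $\kappa^H\le(1+4/(7H))^H\le\e^{4/7}<2$ and $\Delta_{H+1}=0$.
Iterating \eqref{eq:recursion} along the episode therefore yields
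\[
  \Delta_1(s_1,\bhat_k)
  \le\zeta+\gamma\sum_{h=1}^H\E\,\nu_h(s_h,b_h)+2\E Z_k .
\]
By Jensen's inequality,
$\E\,\nu_h(s_h,b_h)\le\E[V_{h+1}(s_{h+1},b_{h+1})^2]-\E[V_h(s_h,b_h)^2]$.
The sum thus telescopes to at most
$\E[(b_{H+1}^+)^2]\le\E[b_{H+1}^+]=V_1(s_1,\bhat_k)$. Since
$V_1-\Vlow_{1,k}\le\Delta_1$, the proposition follows.
\end{proof}

\begin{theorem}[Regret for arbitrary return laws]
\label{thm:main}
Let $\tau\in(0,1]$, $\delta\in(0,1)$, $K\ge1$ and
$L=1\vee\log(HSAK/\delta)$. In every MDP of Section~\ref{sec:setup},
Bernstein CVaR-UCBVI satisfies, with probability at least $1-\delta$,
\[
  \Reg_\tau(K)\le8L\sqrt{\frac{SAK}{\tau}}+\frac{400}{\tau}S^2AHL^2 .
\]
In particular, \eqref{eq:chen} holds.
\end{theorem}

\begin{proof}
We may assume \eqref{eq:large}. Then $\gamma=4L\sqrt{SA/(\tau K)}$ is less
than $1$. On $\cE$, combining \eqref{eq:benchmark},
Lemma~\ref{lem:pessimism} and \eqref{eq:budget} gives
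\[
  \cvar_\tau^*\le\bhat_k-\tau^{-1}\Vlow_{1,k}(s_1,\bhat_k)+\zeta/\tau .
\]
Subtract \eqref{eq:relative}, taken at $X=X^{\pi_k}$ and $b=\bhat_k$, and
apply Proposition~\ref{prop:relative}:
\begin{equation}
  \cvar_\tau^*-\cvar_\tau(X^{\pi_k})
  \le\gamma+\frac2\tau\bigl(\zeta+\E[Z_k\mid\cF_k]\bigr).
  \label{eq:episode}
\end{equation}

It remains to count visits. At the $n$th visit to a pair, its count $N_k$ is
at least $n-H$. Since $HK\le\e^L\le C\e^{L-1}$,
\[
  \sum_{k=1}^KZ_k
  \le SA\Bigl(H+\int_0^{C\e^{L-1}}\min\{1,C/t\}\,dt\Bigr)
  =SA(H+CL).
\]
As $Z_k/H\in[0,1]$ and $\e^{-z}\le1-z/2$ on $[0,1]$, the variable
$\exp\bigl(H^{-1}\sum_k(\frac12\E[Z_k\mid\cF_k]-Z_k)\bigr)$ has mean at most
$1$. By Markov's inequality,
\[
  \sum_{k=1}^K\E[Z_k\mid\cF_k]\le2SA(H+CL)+2HL
\]
except with probability at most $\e^{-L}\le\delta/25$. By \eqref{eq:event},
this bound and $\cE$ hold together with probability at least $1-\delta$.
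Summing \eqref{eq:episode} and using $K\zeta\le50HL^2$, we then get
\[
  \Reg_\tau(K)\le\gamma K+\frac{16SAL^2}{\gamma\tau}
  +\frac{256S^2AHL^2+100HL^2+4SAH+4HL}{\tau}.
\]
The first two terms each equal $4L\sqrt{SAK/\tau}$, and the last is at most
$364S^2AHL^2/\tau$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

Up to logarithms, the first term of Theorem~\ref{thm:main} dominates once
$K\gtrsim S^3AH^2/\tau$. For \eqref{eq:chen} one needs in addition
$K\gtrsim S^2A^2H^4/\tau^2$. The number of episodes required to reach the
rate of the lower bound \citep[Corollary~3.2]{wang2023} is thus linear in
$1/\tau$ rather than quadratic. We do not claim that the factor $S^2AH$ is
optimal.

The proof also shows that the algorithm can be shortened.
Lemma~\ref{lem:pessimism} uses only the first and third terms of
\eqref{eq:bonus}, and Proposition~\ref{prop:relative} uses only that the
bonus is nonnegative and at most \eqref{eq:bonus}.
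Theorem~\ref{thm:main} therefore remains true if the middle term is deleted,
in which case the learner never needs to compute $\Vup$.

\end{document}
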